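# Likelihood Rank: Sharp Belief Covering Numbers for Bayes-Adaptive Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the belief covering number of a Bayes-Adaptive Markov Decision Process (BAMDP) grows with the number $n$ of latent MDPs when their log-likelihoods span $r\ge2$ dimensions. The general bound is exponential in $n$. We show that the worst case is $\Theta_r(n^{\lceil r/2\rceil}\epsilon^{-r})$, with no restriction on the horizon or the noise level. Under a uniform prior, it is $\Theta_r(n^{r/2}\epsilon^{-r})$ for even $r$ and $\Theta_r(n^{(r-1)/2}\log n\cdot\epsilon^{-r})$ for odd $r$. These bounds follow from a formula for individual instances. Up to factors depending only on $r$, the $L_1$ covering number of any $r$-dimensional exponential family on a finite set is $\epsilon^{-r}$ times the expected number of vertices of an explicit random polyhedron. The formula holds at every scale below a threshold depending only on $r$.

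## 1 Introduction

A robot that is unsure of its slip probability or of the wind direction can plan against a finite list of candidate models. Bayes-CPACE (Lee et al. 2018) does so by storing representative samples of the reachable state-belief-action space, and its cost is governed by the covering number of that space. For a continuous unknown parameter, its authors suggest sampling the list, following Wang et al. (2012).

We ask what it costs to make the list longer. Each new latent MDP adds a dimension to the belief simplex, which multiplies the general covering bound by a factor of order $1/\epsilon$. Related models should be cheaper. If they differ only in a slip probability, for example, the belief is a function of two counts and stays on a two-dimensional surface.

Counting dimensions does not answer the question. The counts are unbounded, and the surface can wind past many vertices of the simplex. We need to know how large it is at a fixed resolution as the number of models grows. Our analysis rests on the following property:

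> The $L_1$ distance between two beliefs is the measure of the hyperplanes that separate them in log-likelihood space. Covering the beliefs therefore amounts to counting the vertices of a random hyperplane arrangement.

Our contributions are these:

1. We characterize the covering number of every exponential family of beliefs, up to factors depending only on its dimension (Theorem 3.1).
2. We determine the worst-case order of the reachable covering number for arbitrary priors and for the uniform priors produced by sampling (Theorem 3.2).
3. We evaluate the bounds on several models. For evenly spread drift directions, the covering number is linear in the number of latent MDPs in every dimension (Section 4).

## 2 Preliminaries

This section fixes notation, connects belief covers to Bayes-CPACE, and reviews related work.

### 2.1 Bayes-Adaptive Markov Decision Process

A BAMDP has states $s\in S$, actions $a\in A$, and a latent variable $\phi\in\Phi=\{1,\dots,n\}$ that is fixed during an episode. Transitions have probability or density $P(s'|s,\phi,a)$. The spaces $S$ and $A$ may be continuous. Starting from a prior $b_0$ with positive entries, the agent updates its belief by
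$$b'(\phi)\propto b(\phi)P(s'|s,\phi,a).$$
We write $B_{\rm reach}$ for the set of beliefs reachable in finitely many steps. Rewards play no role below. The norm $\|\cdot\|$ is the $L_1$ norm.

### 2.2 Covering Numbers and Bayes-CPACE

**Definition 2.1 (Covering Number).** For a subset $Y$ of a metric space, $\mathcal N(Y,\epsilon)$ is the largest size of a subset of $Y$ whose pairwise distances exceed $\epsilon$.

This is the usual packing form of the covering number. It lies between the sizes of the smallest $\epsilon$-cover and the smallest $\epsilon/2$-cover, and it is unchanged on passing to a dense subset. Lee et al. use the largest minimal cover, which is at least as large. The packing form suffices to count their samples.

**Proposition 2.1 (Stored Samples).** Suppose a query is known once $k$ stored samples lie within $\rho$ of it in the metric $\alpha\,d((s,a),(s',a'))+\|b-b'\|$. If only unknown queries are stored, as in Bayes-CPACE, their number is at most
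$$k\,\mathcal N\big(S\times A,\tfrac{\rho}{4\alpha}\big)\,\mathcal N\big(B_{\rm reach},\tfrac\rho4\big).$$

The last factor is our subject.

### 2.3 Related Work

Hsu, Lee, and Rong (2007) showed that POMDP planning is tractable when the reachable beliefs have a small cover. Zhang, Littman, and Chen (2012) estimated such covers numerically. For BAMDPs, Arumugam and Singh (2022) bound planning cost using a cover of the whole simplex. Roy, Gordon, and Thrun (2005) compress beliefs onto low-dimensional exponential families, which are the sets whose size we determine.

Other notions of size for these families have been studied. The supports of their limit points correspond to faces of a polytope, so the Upper Bound Theorem limits them to $O_r(n^{\lfloor r/2\rfloor})$ (see Rauh, Kahle, and Ay 2011). For odd $r$, we find that the covering number can grow faster. Bürgisser, Ergür, and Tonelli-Cueto (2019) bound the Fisher volume by $O_r(n^r)$ in order to count zeros of random sparse polynomial systems. That volume concerns a different metric and infinitesimal scales.

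The closest techniques come from computational geometry. The shallow packing lemma (Dutta, Ezra, and Ghosh 2016; Mustafa 2016), which refines Haussler (1995), bounds packings of halfspaces containing few points. Given our representation in Section 3.1, it also yields the order of our worst-case upper bound for arbitrary priors. It does not supply a converse for each instance, which is the main step here.

Lemma 3.2 is a continuous version of a vertex-counting argument of Chazelle and Welzl (1989). Proposition 3.1 uses Seidel's (1995) proof of the asymptotic Upper Bound Theorem and a bound of Clarkson and Shor (1989). A similar logarithm in odd dimensions appears for overlays of random minimization diagrams (Kaplan, Ramos, and Sharir 2011).

Table 1 compares our bound with the two elementary ones.

| Method | Bound on $\mathcal N(B_{\rm reach},\epsilon)$ | Polynomial in $n$ | Free of $T$ and $\Lambda$ |
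|---|---|---|---|
| Cover the simplex | $(1+4/\epsilon)^{n-1}$ | no | yes |
| Cover the parameters | $(1+T\Lambda/\epsilon)^r$ | yes | no |
| This paper | $4(r+1)\binom{n}{\lceil r/2\rceil}(1+2/\epsilon)^r$ | yes | yes |

*Table 1: Covering bounds at fixed rank $r$. The second applies only within a horizon $T$ and when one-step log-likelihood ratios are at most $\Lambda$.*

## 3 Covering Beliefs with a Random Polyhedron

We first characterize the covering number of a given belief family and then maximize it over BAMDPs. Complete proofs are in the supplementary material.

### 3.1 Definitions and Assumptions

**Assumption 3.1 (Common Support).** If $P(s'|s,\phi,a)$ is positive for one $\phi$, it is positive for all $\phi$.

**Definition 3.1 (Likelihood Rank and Belief Family).** Let $W\subseteq\mathbb R^n$ be the span of the all-ones vector $\mathbf 1$ and the vectors $(\log P(s'|s,\phi,a))_\phi$ over all possible transitions. The *likelihood rank* is $r=\dim W-1$, and we write $D=r+1$. With coordinatewise operations, let
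$$X=\{b_0e^{w}: w\in W\},\qquad \mathcal E=\{x\in X:\|x\|=1\}.$$
We call $\mathcal E$ the *belief family*. Bayes' rule gives $B_{\rm reach}\subseteq\mathcal E$. The BAMDP is *saturated* if $B_{\rm reach}$ is dense in $\mathcal E$.

A basis of $W$ containing $\mathbf 1$ gives *features* $\psi_\phi\in\mathbb R^r$, with $w_\phi=c+\langle\theta,\psi_\phi\rangle$. The members of $\mathcal E$ are then
$$b_\theta(\phi)\propto b_0(\phi)e^{\langle\theta,\psi_\phi\rangle},\qquad\theta\in\mathbb R^r.$$

**Definition 3.2 (Vertex Number).** Let $\xi_1,\dots,\xi_n$ be independent exponential variables of mean one. The *vertex number* $F$ is the expected number of vertices of
$$K_\xi=\{w\in W:\ w_\phi\le\log(\xi_\phi/b_0(\phi))\ \text{ for all }\phi\}.$$

Equivalently, lift each feature $\psi_\phi$ to height $\log(\xi_\phi/b_0(\phi))$ and count the facets of the lower convex hull. One convex hull computation thus gives an unbiased estimate of $F$.

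We identify $X$ with $W$ through $x=b_0e^w$. Lines, flats and halfspaces refer to the coordinates $w$. Norms and distances refer to the coordinates $x$.

**Definition 3.3 (Walls).** A *wall* is a pair $(\phi,t)\in H=\Phi\times(0,\infty)$, viewed as the hyperplane $\{x\in X:x_\phi=t\}$. It *separates* $x$ and $y$ if $t$ lies in the closed interval between $x_\phi$ and $y_\phi$. Let $\mu$ be counting measure times Lebesgue measure on $H$, so that
$$\|x-y\|=\mu\{\text{walls separating }x\text{ and }y\}.\tag{1}$$
Let $\Omega\subset H^D$ consist of the ordered tuples $\mathbf h$ of walls that meet in a single point $v(\mathbf h)$. Let $\nu$ be the restriction of $\mu^D$ to $\Omega$.

### 3.2 Analysis of the Covering Number

The results of this subsection hold for any positive prior and any subspace $W\ni\mathbf 1$ of dimension $D\ge2$. We use $\nu$ as a notion of volume, and begin by computing its total.

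**Lemma 3.1 (Total Volume).** For every $L\ge0$, $\ \nu\{\|v\|\le L\}=FL^D$.

Small total volume would not by itself give a small cover, since the family might be long and thin. The next lemma excludes this.

**Lemma 3.2 (Volume of Balls).** For every $x\in X$ and $\rho>0$, $\ \nu\{\|v-x\|\le\rho\}\ge\rho^D$.

For the converse, we show that a cover must place points on all sides of many vertices. Let $Z\subset X$ be a finite set such that every $x\in X$ with $\|x\|\le1$ is within $\delta$ of $Z$. Put
$$M=12\cdot4^D,\qquad \rho_j=M^j\delta.$$
For walls $h_1,\dots,h_j$ through a point $y$, call $(y;h_1,\dots,h_j)$ *surrounded* if, for each of the $2^j$ choices of sides, some point of $Z$ within $\rho_j$ of $y$ lies strictly on the chosen sides. We call these points *witnesses*.

**Lemma 3.3 (Surrounded Vertices).** If $\delta\le M^{-D-1}$, the tuples $\mathbf h\in\Omega$ for which $\|v(\mathbf h)\|\le1$ and $(v(\mathbf h);\mathbf h)$ is surrounded have measure at least $F/2$.

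One point of $Z$ may be a witness for many vertices. In a random arrangement, however, its cell has at most one lowest vertex. This gives the following bound.

**Corollary 3.1 (Size of Covers).** If $\delta\le M^{-D-1}$, then
$$|Z|\ge \frac{F}{2e\,D!\,(2^DM^D\delta)^D}.$$

These pieces give the main theorem.

**Theorem 3.1 (The Vertex Number Determines the Covering Number).** There are constants $c_r,\epsilon_r>0$, depending only on $r$, such that
$$c_r\,F\,\epsilon^{-r}\ \le\ \mathcal N(\mathcal E,\epsilon)\ \le\ 2(r+1)\,F\,(1+2/\epsilon)^r.$$
The upper bound holds for $0<\epsilon\le2$ and the lower bound for $0<\epsilon\le\epsilon_r$. Under Assumption 3.1, the upper bound therefore applies to $B_{\rm reach}$. For a saturated BAMDP, both bounds do.

*Proof sketch.* Balls of radius $\epsilon/2$ around separated beliefs are disjoint and lie in a thin shell around $\|x\|=1$. Lemmas 3.1 and 3.2 bound their number. Conversely, about $1/\epsilon$ rescaled copies of a cover of $\mathcal E$ form a set $Z$ to which Corollary 3.1 applies. ∎

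In particular, the covering number at the single scale $\epsilon_r$ determines it at all finer scales, up to factors depending only on $r$.

### 3.3 Analysis of the Worst Case

It remains to find how large $F$ can be.

**Proposition 3.1 (Vertex Bounds).** For every prior, $F\le2\binom n{\lceil r/2\rceil}$. For the uniform prior and odd $r\ge3$, $F=O_r(n^{(r-1)/2}\log n)$.

Transition probabilities must sum to one, which restricts the families that can arise from a BAMDP. The following condition suffices.

**Lemma 3.4 (Realization).** Suppose $\psi_1,\dots,\psi_n$ are distinct, affinely span $\mathbb R^r$, and are all vertices of their convex hull. For every positive prior, they are the features of a saturated BAMDP with finitely many states, one action, and common support.

**Theorem 3.2 (Worst-Case Covering Number).** Let $r\ge2$, $n\ge3r$ and $0<\epsilon\le\epsilon_r$. Among BAMDPs with common support, $n$ latent MDPs and likelihood rank $r$, the largest value of $\mathcal N(B_{\rm reach},\epsilon)$ is:

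| | $r$ even | $r$ odd |
|---|---|---|
| Arbitrary prior | $\Theta_r(n^{r/2}\epsilon^{-r})$ | $\Theta_r(n^{(r+1)/2}\epsilon^{-r})$ |
| Uniform prior | $\Theta_r(n^{r/2}\epsilon^{-r})$ | $\Theta_r(n^{(r-1)/2}\log n\cdot\epsilon^{-r})$ |

## 4 Examples

**Chain:** Lee et al. evaluate a version of Chain with three candidate slip probabilities. Allow instead any $n$ values $p_\phi\in(0,1)$. Every possible transition has likelihood $p_\phi$ or $1-p_\phi$, so $r\le2$ and
$$\mathcal N(B_{\rm reach},\epsilon)\le12\,n\,(1+2/\epsilon)^2.$$

**Linearly Parameterized Dynamics:** Let $s'$ be Gaussian with mean $f(s,a)+G(s,a)\eta_\phi$ and known nonsingular covariance, where $\eta_\phi\in\mathbb R^p$. The log-likelihood is quadratic in $\eta_\phi$, so $r\le p(p+3)/2$. For fixed $p$, the covering number is polynomial in $n$. The bound does not depend on the state dimension, the covariance, or the functions $f$ and $G$.

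**Unknown Drift Direction:** Let $s'\in\mathbb R^r$ be Gaussian with mean $s+a+\psi_\phi$ and covariance $\sigma^2I$, where the $\psi_\phi$ are distinct Euclidean unit vectors that affinely span $\mathbb R^r$. One transition leads from the prior to $b_\theta$ with $\theta=(s'-s-a)/\sigma^2$. The BAMDP is therefore saturated and has rank $r$.

In the plane, the lower hull in Definition 3.2 projects to a triangulation of a convex $n$-gon. Hence $F=n-2$, and the covering number is $\Theta(n/\epsilon^2)$ for every choice of directions, prior and noise level. Linear growth persists in higher dimensions when the directions are evenly spread.

**Proposition 4.1 (Evenly Spread Directions).** Let $r\ge2$, and let the $\psi_\phi$ form a maximal $h$-separated subset of the Euclidean unit sphere, with $h$ sufficiently small in terms of $r$. Under the uniform prior, $\mathcal N(B_{\rm reach},\epsilon)=\Theta_r(n\epsilon^{-r})$ for $0<\epsilon\le\epsilon_r$.

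## 5 Discussion

At fixed likelihood rank, enlarging the set of latent MDPs increases the belief covering number only polynomially, and we have found the exact worst-case order. By Proposition 2.1, our upper bounds also control the belief factor in the number of samples that Bayes-CPACE stores. The algorithm need not know the rank or the features.

Common support cannot simply be dropped. If the next state is uniform on $\Phi\setminus\{\phi\}$, all nonzero likelihoods are equal. Yet the uniform belief on every nonempty subset of $\Phi$ is reachable from the uniform prior, so the covering number is exponential in $n$.

Our lower bounds have three limitations. For an individual BAMDP they require saturation. They concern all reachable beliefs, so a planner that ignores unlikely or unrewarding beliefs may need fewer samples. Finally, the proof gives only $c_r=2^{-O(r^3)}$ and $\epsilon_r=2^{-O(r^2)}$. Better constants would be needed when the rank grows with $n$.

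## 6 Supplementary Material

We use two elementary facts repeatedly.

**Lines.** On a line $x(\tau)=xe^{\tau u}$ with $0\ne u\in W$, each coordinate is constant or strictly monotone. Distance is therefore additive along the line, and at least one end has infinite length. A wall $(\phi,t)$ with $u_\phi\neq0$ *crosses* the line at exactly one point. The walls crossing any Borel subset $U$ of the line have measure equal to its length $|U|$. Since $\|x(\tau)\|$ is convex in $\tau$, the points of norm at most one form an interval.

**A generic functional.** Call $I\subseteq\Phi$ a *basis* if the functionals $w\mapsto w_\phi$, $\phi\in I$, form a basis of the dual of $W$. Since there are finitely many bases, we can fix a linear functional $f$ on $W$ such that, for every basis $I$,
$$f(w)=\sum_{\phi\in I}c^I_\phi\,w_\phi\quad\text{with all }c^I_\phi\ne0.\tag{2}$$

### 6.1 Proof of Proposition 2.1

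Maximal separated sets are covers. We can therefore partition the reachable queries into at most $\mathcal N(S\times A,\rho/4\alpha)\,\mathcal N(B_{\rm reach},\rho/4)$ cells of diameter at most $\rho$. Once a cell contains $k$ samples, every query in it is known. ∎

### 6.2 Proof of Lemma 3.1

Because $\mathbf 1\in W$, multiplying the levels $t$ of all walls by $L>0$ multiplies $v$ by $L$ and the measure by $L^D$. Hence $\nu\{\|v\|\le L\}=\kappa L^D$, where $\kappa=\nu\{\|v\|\le1\}\le n^D$.

Almost surely, the constraints that are tight at any point of $K_\xi$ are linearly independent. Otherwise, the independent continuous variables $\log\xi_\phi$ would satisfy one of finitely many nontrivial affine equations. Each vertex therefore corresponds to exactly one basis $I$.

Given $\xi_\phi=t_\phi$ for $\phi\in I$, the intersection $v$ of these walls is a vertex exactly when $\xi_\phi\ge v_\phi$ for all $\phi\notin I$. Thus
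$$F=\sum_I\int\prod_{\phi\in I}e^{-t_\phi}\prod_{\phi\notin I}e^{-v_\phi}\,dt=\frac1{D!}\int_\Omega e^{-\|v\|}\,d\nu=\frac{\kappa}{D!}\int_0^\infty e^{-L}DL^{D-1}\,dL=\kappa.$$
∎

### 6.3 Proof of Lemma 3.2

For a Borel set $H'\subseteq H$ with $\mu(H\setminus H')<\infty$, let $d_{H'}(x,y)$ be the measure of the walls in $H'$ that separate $x$ and $y$. This is a pseudometric. We prove the following claim by induction on $j$.

*Let $Y$ be a $j$-dimensional flat, $x\in Y$ and $\rho\ge0$. The tuples in $(H')^j$ that cut $Y$ in a single point $y$ with $d_{H'}(x,y)\le\rho$ have $\mu^j$-measure at least $\rho^j$.*

The lemma is the case $Y=X$, $H'=H$. For $j=0$, the empty tuple has measure one.

For $j\ge1$, choose a ray $x(\tau)$ in $Y$ that starts at $x$ and has infinite length. The function $\ell(\tau)=d_{H'}(x,x(\tau))$ is continuous, nondecreasing and unbounded. For $h\in H'$ crossing the ray, let $\tau_h$ be the crossing time. The walls with $\tau_h\le\tau$ have measure $\ell(\tau)$. Hence $h\mapsto\ell(\tau_h)$ carries $\mu$ to Lebesgue measure on $[0,\infty)$.

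Fix $h$ with $\ell(\tau_h)\le\rho$. Obtain $H''$ from $H'$ by deleting all walls that cross the ray at a time at most $\tau_h$. Apply the induction hypothesis to the flat $Y\cap h$, the point $x(\tau_h)$, the set $H''$ and the radius $\rho-\ell(\tau_h)$. The deleted walls have measure $\ell(\tau_h)$, and $d_{H''}(x,x(\tau_h))=0$. Each resulting point $y$ therefore satisfies
$$d_{H'}(x,y)\le\ell(\tau_h)+d_{H''}(x(\tau_h),y)\le\rho.$$

Insert $h$ into the resulting $(j-1)$-tuple at any of the $j$ positions. It is the unique entry that crosses the ray first, so different positions give disjoint sets of tuples. By Fubini's theorem, the total measure is at least
$$j\int_0^\rho(\rho-\ell)^{j-1}\,d\ell=\rho^j.$$
∎

### 6.4 Proof of Lemma 3.3

Let $\beta_j$ be the measure of the tuples $\mathbf h\in\Omega$ with $\|v(\mathbf h)\|\le1$ for which $(v(\mathbf h);h_1,\dots,h_j)$ is not surrounded. The covering property of $Z$ gives $\beta_0=0$. We bound $\beta_j$ in terms of $\beta_{j-1}$, first on one line and then by integration.

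**A single line.** Fix all walls except $h_j$, and suppose they meet in a line. Let $U$ be the interval of this line on which the norm is at most one. Let $U_{\rm bad}$ consist of the $y\in U$ for which $(y;h_1,\dots,h_{j-1})$ is not surrounded.

Cut $U$ into consecutive intervals of length $\rho_j/3$, followed by a shorter remainder. Discard the remainder and the first and last full intervals, which removes length at most $\rho_j$. Among the others, discard each interval that has a neighbor contained in $U_{\rm bad}$. This removes length at most $2|U_{\rm bad}|$.

Consider a remaining interval $J$. Choose points $y^-,y^+\notin U_{\rm bad}$ in its two neighbors, each with $2^{j-1}$ witnesses. By (1), the walls that separate $y^-$ or $y^+$ from one of its own witnesses have total measure at most $2^j\rho_{j-1}$.

Let $h_j$ be any other wall crossing the interior of $J$. Then $y^-$ and its witnesses lie strictly on one side of $h_j$, while $y^+$ and its witnesses lie strictly on the other. All $2^j$ witnesses are within $2\rho_j/3+\rho_{j-1}\le\rho_j$ of the crossing point. That point is therefore surrounded with respect to $h_1,\dots,h_j$.

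There are at most $3|U|/\rho_j$ full intervals. The walls $h_j$ that contribute to $\beta_j$ thus have measure at most
$$\rho_j\,\mathbb 1[U\ne\emptyset]+2|U_{\rm bad}|+\frac{3\cdot2^j}{M}|U|.\tag{3}$$

**Integration over lines.** Integrating over the fixed walls turns $|U|$ into $F$, by Lemma 3.1, and $|U_{\rm bad}|$ into $\beta_{j-1}$. If $U\ne\emptyset$, moving from a point of $U$ toward an infinite end gives a segment of length $1/D$ on which the norm is at most $1+1/D$. Lemma 3.1 then yields
$$\int\mathbb 1[U\ne\emptyset]\,d\mu^{D-1}\le DF(1+1/D)^D\le3DF.$$
Since $\rho_j\le1/M$, integrating (3) gives
$$\beta_j\le2\beta_{j-1}+\frac{3D+3\cdot2^D}{M}F\le2\beta_{j-1}+2^{-D-1}F.$$
Hence $\beta_D\le F/2$. The claim follows from $\nu\{\|v\|\le1\}=F$. ∎

### 6.5 Proof of Corollary 3.1

Let $G$ be the set of surrounded tuples in Lemma 3.3. For each tuple and each choice of sides, select the first witness in a fixed ordering of $Z$. Let $\Pi$ be a Poisson process of walls with intensity $\lambda\mu$, where $\lambda=(2^D\rho_D)^{-1}$. Call $\mathbf h\in G$ *clean* if its walls belong to $\Pi$ and no other wall of $\Pi$ separates $v(\mathbf h)$ from a selected witness.

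The multivariate Mecke formula (Last and Penrose 2017, Theorem 4.4) states that, for measurable $g\ge0$,
$$\mathbb E\sum_{\mathbf h}g(\mathbf h,\Pi\setminus\mathbf h)=\lambda^D\int\mathbb E\,g(\mathbf h,\Pi)\,d\mu^D,$$
where the sum is over ordered $D$-tuples of distinct walls of $\Pi$. For each tuple in $G$, the forbidden walls have measure at most $2^D\rho_D=1/\lambda$. The expected number of clean tuples is therefore at least $\lambda^DF/(2e)$.

Almost surely, no point of $Z$ lies on a wall of $\Pi$. Given a clean tuple with basis $I$, take the witness $z$ for which $z_\phi-v_\phi$ has the sign of $c^I_\phi$ for every $\phi\in I$. Consider the closed cell of $z$ in the arrangement $\Pi$. It contains $v$, because the tuple is clean. It also lies in the orthant at $v$ with the chosen signs. By (2), $v$ is the unique minimizer of $f$ on this cell.

Thus $z$ determines $v$. No other wall of $\Pi$ passes through $v$, so $v$ determines the tuple up to order. There are consequently at most $D!\,|Z|$ clean tuples, and $D!\,|Z|\ge\lambda^DF/(2e)$. ∎

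### 6.6 Proof of Theorem 3.1

Take $N$ beliefs in $\mathcal E$ with pairwise distances exceeding $\epsilon$, and put $\rho=\epsilon/2\le1$. The closed balls of radius $\rho$ around them in $X$ are disjoint and lie in $\{1-\rho\le\|x\|\le1+\rho\}$. By Lemmas 3.1 and 3.2,
$$N\rho^D\le F\big((1+\rho)^D-(1-\rho)^D\big)\le2\rho DF(1+\rho)^r.$$
This is the upper bound.

For the lower bound, let $\epsilon\le\epsilon_r:=M^{-D-1}/2$. Take a largest $\epsilon$-separated set $C\subset\mathcal E$, which is an $\epsilon$-cover, and put
$$Z=\{i\epsilon\,b:\ b\in C,\ 1\le i\le\lceil1/\epsilon\rceil\}\subset X.$$
Every $x\in X$ with $\|x\|\le1$ equals $tb'$ for some $b'\in\mathcal E$ and $0<t\le1$, and is thus within $2\epsilon$ of $Z$. Also $|Z|\le2|C|/\epsilon$. Corollary 3.1 with $\delta=2\epsilon$ gives $|C|\ge c_rF\epsilon^{-r}$, where
$$c_r^{-1}=4e\,D!\,(2^{D+1}M^D)^D.$$
∎

### 6.7 Proof of Proposition 3.1

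Call $J\subseteq\Phi$ *tight* if all of its constraints hold with equality at some point of $K_\xi$.

**Arbitrary prior.** Consider a vertex with basis $I$. At least $\lceil D/2\rceil$ of the coefficients $c^I_\phi$ share a sign. Choose $J\subset I$ of size $\lfloor D/2\rfloor=\lceil r/2\rceil$ so that all coefficients on $I\setminus J$ share a sign. By (2), the vertex is the unique maximizer or the unique minimizer of $f$ on the face where the constraints in $J$ hold with equality. Therefore
$$F\le2\,\mathbb E\,\#\{J\text{ tight}:|J|=\lceil r/2\rceil\}\le2\binom n{\lceil r/2\rceil}.\tag{4}$$

**Uniform prior.** Let $r=2m+1$, so that $|J|=m+1$. Order $\Phi$ by increasing $\xi_\phi$, which gives a uniformly random order. Let $S_J$ be the set of elements preceding all of $J$. If $J$ is tight at $w$, every $\phi\in S_J$ satisfies
$$w_\phi\le\log(n\xi_\phi)<\min_{\phi'\in J}w_{\phi'}.$$
A hyperplane thus strictly separates the features of $J$ from those of $S_J$. All such separations survive a sufficiently small perturbation. When counting them, we may therefore assume the features are distinct and in general position.

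We use the following bound of Clarkson and Shor (1989). For fixed $r$ and $i$, a set of $N$ points in general position in $\mathbb R^r$ has $O(N^{\lfloor r/2\rfloor})$ subsets of size $i$ that can be strictly separated from the rest by a hyperplane.

Let $\pi_p$ be the probability that uniformly random disjoint sets of sizes $m+1$ and $p$ are separable. Conditioning on their union gives
$$\pi_p\le\frac{O_r((p+m+1)^m)}{\binom{p+m+1}{m+1}}=O_r\Big(\frac1{p+1}\Big).$$
For fixed $J$, the event $|S_J|=p$ has probability at most $(m+1)/n$, since position $p+1$ must hold a member of $J$. Given this event, $S_J$ is a uniform $p$-subset of $\Phi\setminus J$. By (4),
$$F\le2\binom n{m+1}\frac{m+1}{n}\sum_{p=0}^{n-m-1}\pi_p=O_r(n^m\log n).$$
∎

### 6.8 Proof of Lemma 3.4

Let $\Theta=\{\pm e_j,\pm\sqrt2e_j:1\le j\le r\}$. For each $i\in\Phi$, choose $\theta^i$ such that $\psi_i$ is the unique feature maximizing $\langle\theta^i,\cdot\rangle$. The state space is the disjoint union of $\Theta$ and $\Phi$. From every state, set
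$$P(\theta\mid\phi)=\zeta\,e^{\langle\theta,\psi_\phi\rangle}\quad(\theta\in\Theta),\qquad P(i\mid\phi)=y_i\,e^{\kappa\langle\theta^i,\psi_\phi-\psi_i\rangle}\quad(i\in\Phi).$$

Choose $\zeta>0$ so that the first group has total probability less than one for every $\phi$. Normalization is then a linear system in $y$ with a positive right-hand side. Its matrix tends to the identity as $\kappa\to\infty$, so it has a positive solution for large $\kappa$.

Every log-likelihood vector is an affine function of the features. Those of $\Theta$, together with $\mathbf 1$, span all such functions. Finite sums of elements of $\Theta$ form the dense set $(\mathbb Z+\sqrt2\,\mathbb Z)^r$, so the BAMDP is saturated. ∎

### 6.9 Proof of Theorem 3.2

The upper bounds follow from Theorem 3.1 and Proposition 3.1.

For the lower bounds, suppose a saturated BAMDP has $N_0$ beliefs in $\mathcal E$ with pairwise distances exceeding $1/(2r)$. The upper bound of Theorem 3.1 gives $F=\Omega_r(N_0)$. Its lower bound then gives $\mathcal N(B_{\rm reach},\epsilon)=\Omega_r(N_0\epsilon^{-r})$ for all $\epsilon\le\epsilon_r$. It suffices to construct such beliefs.

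**Features and prior.** Let $m=\lfloor r/2\rfloor$ and $q=\lfloor n/(m+1)\rfloor\ge3$. For $j=1,\dots,m$, block $j$ has features
$$t\,e_{2j-1}-t^2e_{2j},\qquad t\in T_j\subset[1,2],\quad|T_j|\ge q,$$
each with unnormalized prior weight one. If $r$ is odd, add a last block with features
$$-u_i\,e_2+(1-\eta u_i^2)\,e_r,\qquad u_i=\Gamma^{-i},\quad1\le i\le q,$$
and weights $\omega_i>0$, where $\Gamma>1$ and $0<\eta<1/8$. Choose the sizes $|T_j|$ so that there are $n$ features in total.

Each of the first $m$ blocks affinely spans its coordinate plane, so the features affinely span $\mathbb R^r$. For $t\in T_j$, let
$$g_{j,t}=(2/t)\,e_{2j-1}+t^{-2}e_{2j}.$$
This functional takes the value $1-(1-t'/t)^2$ at the feature $t'$ of block $j$, and is at most zero on the other blocks. Each feature in the first $m$ blocks is therefore a vertex of the convex hull.

For odd $r$, the functional $e_r-2\eta u_ie_2$ takes the value $1+\eta u_i^2-\eta(u_{i'}-u_i)^2$ at feature $i'$ of the last block, and is at most $8\eta<1$ elsewhere. These features are vertices too, so Lemma 3.4 applies.

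**Even rank.** Choose $t_j\in T_j$ for each $j$, and take $\theta=\kappa\sum_jg_{j,t_j}$. As $\kappa\to\infty$, $b_\theta$ tends to the uniform belief on the $m$ chosen features. These limits are at least $2/m$ apart. We obtain $N_0\ge q^m$ with a uniform prior.

**Odd rank.** Choose also $l\in\{0,\dots,q-1\}$, and let $\sigma_l=\sum_{i>l}\omega_i$. Take
$$\theta=\kappa\sum_jg_{j,t_j}+(\kappa-\log\sigma_l)\,e_r,\qquad\kappa=\Gamma^{\,l+1/2}.$$
Temporarily set $\eta=0$. After division by $e^\kappa$, the unnormalized posterior weights in block $j$ and in the last block are, respectively,
$$e^{-\kappa(1-t/t_j)^2}\qquad\text{and}\qquad\frac{\omega_i}{\sigma_l}\exp\big(-\Gamma^{\,l+1/2-i}/t_1^2\big).$$
As $\Gamma\to\infty$, the belief converges. Its limit puts mass $1/(m+1)$ on each chosen feature, and spreads the remaining mass $1/(m+1)$ over $\{i>l\}$ in proportion to $\omega_i$.

Two limits with different choices of $(t_j)$ are at least $2/(m+1)$ apart. Two limits with $\sigma_l\ge2\sigma_{l'}$ are at least $1/(m+1)\ge1/r$ apart. We now choose the weights.

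- For $\omega_i=2^{-i}$, we have $\sigma_l\ge2\sigma_{l+1}$, so all $q$ values of $l$ can be used. This gives $N_0\ge q^{m+1}$.
- For $\omega_i=1$, the prior is uniform. Using $q-l\in\{1,2,4,\dots\}$ gives $N_0\ge q^m\log_2q$.

Only finitely many beliefs are involved. By continuity, we can fix $\Gamma$ large and then $\eta>0$ small so that their pairwise distances exceed $1/(2r)$. ∎

### 6.10 Proof of Proposition 4.1

All implicit constants depend only on $r$. Every feature is a vertex of the convex hull, so all $n$ one-hot beliefs lie in the closure of $\mathcal E$. Theorem 3.1 gives $F=\Omega(n)$. To show $F=O(n)$, it suffices by the same theorem to cover $\mathcal E$ with $O(n)$ balls of radius $\epsilon_r/2$.

Write $\theta=\kappa u$ with $\|u\|_2=1$, and put $\Delta_\phi=\|\psi_\phi-u\|_2$. Then $b_\theta(\phi)\propto e^{-\kappa\Delta_\phi^2/2}$. Comparing areas of spherical caps gives $n=\Theta(h^{1-r})$ and
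$$\#\{\phi:\Delta_\phi\le\rho\}=\Theta\big((\rho/h)^{r-1}\big)\qquad(h\le\rho\le2).\tag{5}$$

**Large $\kappa$.** Let $\kappa\ge h^{-2}$. The nearest feature has $\Delta_\phi\le h$. Relative to it, a feature with $\Delta_\phi\ge ih$, $i\ge1$, has weight at most $e^{-(i^2-1)/2}$. By (5), all but $\epsilon_r/8$ of the mass lies on the $O(1)$ features within distance $O(h)$ of the nearest one. So $b_\theta$ is within $\epsilon_r/4$ of one of $n$ simplices of bounded dimension. Each has an $\epsilon_r/4$-cover of size $O(1)$.

**Intermediate $\kappa$.** Let $1\le\kappa\le h^{-2}$. Summing (5) over shells of width $\kappa^{-1/2}$ gives $\mathbb E_{b_\theta}\Delta^2=O(1/\kappa)$. The derivative of $b_\theta$ in a direction $y$ has $L_1$ norm
$$\mathbb E_{b_\theta}\big|\langle y,\psi-\mathbb E_{b_\theta}\psi\rangle\big|\le2\,\mathbb E_{b_\theta}\big|\langle y,\psi-u\rangle\big|.$$
For $y=u$ this is $O(1/\kappa)$, because $\langle u,\psi_\phi-u\rangle=-\Delta_\phi^2/2$. For a unit vector $y\perp u$ it is $O(\kappa^{-1/2})$. The part of this range with $2^i\le\kappa\le2^{i+1}$ is therefore covered using $O(1)$ values of $\kappa$ and $O(2^{i(r-1)/2})$ directions $u$. Summing over $i$ gives $O(h^{1-r})=O(n)$ balls.

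**Small $\kappa$.** For $\kappa\le1$, the derivative in every unit direction is $O(1)$, so $O(1)$ balls suffice.

Thus $F=\Theta(n)$. Since the BAMDP is saturated, Theorem 3.1 gives the claim. ∎
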